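# Wide Bounded-Parameter POMDPs in Which Every Model Is Hard to Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a POMDP are known only up to intervals, a planner may hope to save work by solving a convenient model inside the intervals. We show that this fails in the worst case, even for very wide intervals. We construct finite-horizon bounded-parameter POMDPs in which each transition probability ranges from zero to $|S|^\delta$ times its nominal value, for a small absolute constant $\delta>0$. The sensor may err with any probability up to a fixed $p<1/2$. Zero transitions stay zero, rewards are exact, there are polynomially many actions, and there are between 2 and $|S|^\delta$ observations. It is PSPACE-hard to decide whether one policy earns nearly 1 in every model or every policy earns nearly 0 in every model. The second alternative survives an arbitrary replacement of the sensor and the use of $|S|^\delta$ different models in each backup. We also give an unconditional bound: on some problems of this kind, any accurate value iteration using at most $|S|^\delta$ models per backup needs $2^{|S|^{\Omega(1)}}$ vectors. The proofs use a POMDP that computes on an encrypted copy of its own secret.

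## Introduction

The partially observable Markov decision process (POMDP) is a standard model of planning under uncertainty, but its probabilities are rarely known exactly. Ni and Liu (2008) therefore introduced the bounded-parameter POMDP (BPOMDP), the set of all POMDPs whose parameters lie in given intervals. Like Itoh and Nakamura (2007), they regarded imprecision as a computational opportunity. Since every model in the set is plausible, the planner may use those that make its task easy. Their algorithm can start from a sparse guess model, and it lets different vectors be backed up with different models. In their experiments it generally became faster as the intervals widened.

This raises a basic question. Does the difficulty of POMDP planning depend on finely tuned probabilities, so that a wide BPOMDP always offers an easy model? The classical hardness proofs do not settle this. They hide a short secret in the state and use it to test the agent. If the planner may choose the sensor, it can choose one that spells out the secret.

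In this paper, we give a negative answer for finite horizons. Our BPOMDPs allow each transition probability to vanish or to grow by a factor $|S|^\delta$, and they allow sensor errors up to any fixed probability below $1/2$. They have exact rewards, polynomially many actions and at most $|S|^\delta$ observations. We prove two results.

- Producing a number close to the optimal value of *any* model in the set is PSPACE-hard (Theorem 2).
- On some such BPOMDPs, exact value iteration needs $2^{|S|^{\Omega(1)}}$ vectors for *every* model in the set, and so does any accurate approximate value iteration (Theorem 3). This needs no complexity assumption.

Both results hold even if the planner installs an arbitrary sensor on the same observation set and mixes $|S|^\delta$ models in each backup. They do not cover backups that mix more models than that.

The main tool is a POMDP whose secret cannot be revealed by its sensor, although the sensor sees the entire state (Theorem 1). The secret is encrypted under two random keys in alternation. The agent knows both keys and must hand them back on demand, but it does not see the ciphertext. The sensor sees the ciphertext, but it has no memory and never sees both keys once the secret exists. Each change of key also removes, up to a small error, any bias that imprecise transitions have put into the ciphertext.

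## Related Work

Finite-horizon POMDP planning is PSPACE-complete (Papadimitriou and Tsitsiklis 1987) and hard to approximate (Lusena, Goldsmith, and Mundhenk 2001). Threshold problems for robust POMDPs inherit PSPACE-hardness from the exact case (Latha et al. 2026). These results ask for one specified value and give the planner no choice of model. Bovy et al. (2024) show that the value of a robust POMDP depends on when the uncertainty is resolved. Kraske et al. (2026) study the sensitivity of a given policy to its sensor.

The closest result we know is due to Fijalkow et al. (2014). They prove that no algorithm separates probabilistic automata having value 1 for all choices of their nonzero probabilities from those having value 1 for none. Their result uses an unbounded horizon and has no observations, so no sensor can expose the state. On the positive side, planning takes quasi-polynomial time under observability (Golowich, Moitra, and Rohatgi 2022) and under decodability (Dobson, Jog, and Shiu 2026). Golowich et al. also prove hardness for a particular weakly informative sensor. Our instances must withstand all sensors at once.

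The construction borrows several ideas.

- Small-space verifiers for PSPACE go back to Condon (1991), and the multiset fingerprint to Lipton (1990).
- Dodis et al. (2004) study interactive proofs with imperfect coins.
- Hiding a value in an inner product rests on Chor and Goldreich (1988). It underlies the leakage-resilient compilers of Dziembowski and Faust (2012) and Goldwasser and Rothblum (2012).
- Decrypting under a second layer of encryption is Gentry's (2009) bootstrapping. We use it with the relinearization of Brakerski and Vaikuntanathan (2011). Juma and Vahlis (2010) apply homomorphic encryption to continual leakage.

The leakage compilers above assume that a leak sees only part of an honest device's memory at a time. Here it sees the whole state, the keys are held by the adversary, and the device's random choices are biased.

## BPOMDP Overview

A POMDP has states $S$, actions $A$, observations $\Omega$, and transition, observation and reward functions $T$, $O$ and $R$. We fix an initial state $s_0$ and a horizon $H$ written in unary. Tables are given explicitly. A *backup* combines an action $a$ and vectors $\beta_o$ into the vector

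$$\alpha(s)=R(s,a)+\sum_{s'}T(s,a,s')\sum_{o}O(s',a,o)\,\beta_o(s'). \tag{1}$$

We omit discounting. Our instances pay a single reward of at most 1, so a discount factor $1-\eta/H$ changes their values by at most $\eta$.

A BPOMDP $\tilde M$ is the set of POMDPs, called *models*, whose parameters lie in given intervals. We write $V_M^*$ for the optimal value of a model $M$ at $s_0$.

### Plans and Runs

A *plan* is an $H$-step policy tree in which each node carries a model from $\tilde M$ as well as an action. Its vector is computed from the leaves by (1), using at each node that node's model. Its *value* is the entry at $s_0$. This is the expected reward when every step is governed by the model at the current node.

An *$m$-plan* uses at most $m$ distinct models at each depth, assigned to the nodes in any way. Let $V^{(m)}(\tilde M)$ be the supremum of the values of $m$-plans. Then $V_M^*\le V^{(m)}(\tilde M)$ for every $M\in\tilde M$.

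A *run* of value iteration is a sequence of vector sets $\Gamma_0=\{0\},\Gamma_1,\dots,\Gamma_H$. Each vector of $\Gamma_t$ is a backup of vectors of $\Gamma_{t-1}$ under some model. The *estimate* of the run is $\max_{\alpha\in\Gamma_H}\alpha(s_0)$. This covers exact value iteration, point-based value iteration, and the modified value iteration of Ni and Liu. If the retained vectors use at most $m$ models per iteration, the estimate is the value of an $m$-plan.

### Wide Intervals

A *system* consists of $S,A,R,s_0,H$, a nominal transition function $T^0$, and a *displayed bit* $\sigma(s)\in\{0,1\}$ for each state. Let $\{0,1\}\subseteq\Omega$. For $\rho\ge1$ and $p\in[0,1]$, the BPOMDP $\tilde M(\rho,p)$ contains all models with reward $R$ that satisfy

$$0\le T(s,a,s')\le\min\{1,\rho\,T^0(s,a,s')\},\qquad O(s',a,\sigma(s'))\ge1-p .$$

In $\tilde M(\rho,1)$ the sensor is completely unconstrained. A deterministic nominal transition is deterministic in every model.

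## The Encrypted Referee Model

In this section, we turn a game between a player and chance into a system that referees the game.

### Games and Streams

A *game* has $N$ positions, filled in order with symbols from an alphabet $\Sigma\supseteq\{0,1\}$ of size $Q$. Each position is designated in advance as a *move*, chosen by the player, or a *challenge*, chosen at random and shown to the player. The $N$ symbols form the *transcript*. A circuit with $g$ gates, each a function $\Sigma^2\to\Sigma$ given by a table, reads the transcript. The transcript is *winning* if the last gate outputs 1, and *losing* otherwise.

We append three moves for each gate, in which the player states the gate's two inputs and its output. The resulting sequence $x_1,\dots,x_{N+3g}$ is the *stream*. Let $\pi$ be a permutation whose cycles are the sets of positions that refer to the same wire.

The stream is *locally valid* if every triple obeys its gate and the last symbol is 1. It is *consistent* if $x_i=x_{\pi(i)}$ for all $i$. A locally valid and consistent stream has a winning transcript, and every winning transcript extends to such a stream.

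Local validity can be checked with a *buffer* holding the last three symbols and an error flag. We check consistency with a secret.

### Fingerprints and Ciphertexts

Fix integers $m\ge2$ and $\rho\ge1$, a number $p\in[0,1/2)$, and an observation set with $|\Omega|\le m$. Let $n$ be a power of two with

$$n\ge\max\{4,\;N+3g,\;Q,\;m,\;\rho,\;(1/2-p)^{-1}\}.$$

Let $F$ be the field with $q=n^{12}$ elements. The secret consists of four *registers* $z=(r,h_1,h_2,e)\in F^4$. They start at $(r,1,1,0)$, with $r$ random. For $c=(c_1,c_2)\in F^2$, define

$$\Phi_c(r,h_1,h_2,e)=\bigl(r,\;h_1(r-c_1),\;h_2(r-c_2),\;e\bigr).$$

Fix an injection $\iota$ from position–symbol pairs into $F$. When $x_i$ is produced, the system applies $\Phi_c$ with $c=(\iota(i,x_i),\iota(\pi(i),x_i))$. While idle, it applies $\Phi_c$ with $c=(0,0)$.

After all $J$ applications, $h_1$ and $h_2$ are the values at $r$ of two monic polynomials of degree $J$. Comparing their multisets of roots shows that the polynomials are equal exactly when the stream is consistent.

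A *key* is a column vector $u\in F^8$. We write $\hat u=(1,u)\in F^9$, with coordinates indexed from 0. A *ciphertext* of $z$ under $u$ is a matrix $C\in F^{4\times9}$ with $C\hat u=z$. It is *fresh* if it is uniform among such matrices. Equivalently, $C=(z-Bu\mid B)$ with $B$ uniform in $F^{4\times8}$.

Let $w(C)\in F^d$ list the $d=702$ monomials of degree one or two in the entries of $C$. Each coordinate of $\Phi_c(C\hat u)$ is a formal polynomial in these entries, of degree at most two and without constant term. Let $\Lambda_c(u)\in F^{4\times d}$ be the matrix of their coefficients. Then

$$\Lambda_c(u)\,w(C)=\Phi_c(C\hat u). \tag{2}$$

### The System

The action set is $A=F^8$, and we identify $\Sigma$ with a subset of $A$. Table 1 gives the nominal transitions. The state holds a clock, the buffer, and the items listed after "keep". Everything else is erased.

A failed requirement leads to an absorbing rejecting state. The accepting state pays reward 1 at the last step of the horizon. There is no other reward.

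| Routine | Nominal behavior |
|---|---|
| Open | Draw independent uniform keys $u,v$ in one step. Keep $(u,v)$ and display their bits, each for $n^4$ steps. |
| Seal (one step) | Require the action to be $v$. Draw a uniform $r\in F$ and a fresh ciphertext $C$ of $(r,1,1,0)$ under $u$. Keep $(C,v)$. |
| Wrap (one step) | Require an action in $\Sigma$. In an active round, put the next symbol in the buffer: the action for a move, or a uniform symbol for a challenge. Draw a uniform $P\in F^{d\times8}$. Set $G=(w(C)-Pv\mid P)$, and let $D$ be the fourth row of $C$. Keep $(D,G)$. |
| Unwrap (one step) | Let $u^*$ be the action. Require $D\hat u^*=0$. Set $C\leftarrow\Lambda_c(u^*)G$ and $v\leftarrow u^*$. Keep $(C,v)$. |
| Close (one step) | Let $u^*$ be the action and $z^*=C\hat u^*$. Accept if $z_4^*=0$, $z_2^*=z_3^*$ and the error flag is clear. Otherwise reject. |

Table 1: The routines of the system.

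The system performs Open, Seal, a sequence of $J$ *rounds*, and Close. A round is Wrap followed by Unwrap. Each stream position has one *active* round. This is followed by *idle* rounds, during which the $\lceil\log_2Q\rceil$ bits of the new symbol are displayed for $n^4$ steps each. Hence $J\le n^6$. The pair $c$ is determined by the clock and the buffer. The displayed bit is 0 wherever it has not been specified.

The state set contains all combinations of the stored items. Since a state holds a constant number of field elements, the system can be written down in time $n^{O(1)}$.

We call a state entered by a successful Seal or Unwrap a *checkpoint*. At a checkpoint, $v$ denotes the stored key and $u$ the absent key. Suppose that $C\hat u=z$ and that the agent plays $u$ at the next Unwrap. Since $G\hat v=w(C)$, equation (2) gives

$$\Lambda_c(u)\,G=\bigl(\Phi_c(z)-Bv\mid B\bigr),\qquad B=\Lambda_c(u)P. \tag{3}$$

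Thus the next checkpoint holds a ciphertext of $\Phi_c(z)$ under $v$, and the two keys exchange roles.

## The Bound on Undeserved Reward

We first show that a bounded function of $(C,P)$ is, for most keys, almost unrelated to the registers and to the matrix $B$ in (3).

**Lemma 1** *Fix $c$. Let $C\in F^{4\times9}$ and $P\in F^{d\times8}$ be independent and uniform, and put $L_u=(C\hat u,\Lambda_c(u)P)$. Then each $L_u$ is uniform. For a function $f(C,P)$ with values in $[0,\rho]$, define*

$$e_f(u)=\max_{z\in F^4}\;\mathbb E_B\Bigl|\,\mathbb E[f\mid L_u=(z,B)]-\mathbb Ef\,\Bigr|,$$

*where $B$ is uniform in $F^{4\times 8}$. The average of $e_f(u)$ over all keys $u$ is at most $\rho q^{-2}$.*

*Proof.* Let $\xi\in F^4$, and consider the polynomial with coefficient vector $\xi^{\mathsf T}\Lambda_c(u)$. Its coefficients on the monomials

$$C_{1l},\qquad C_{2l}C_{10},\qquad C_{3l}C_{10},\qquad C_{4l}$$

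are $\xi_1\hat u_l$, $\xi_2\hat u_l$, $\xi_3\hat u_l$ and $\xi_4\hat u_l$. Since $\hat u_0=1$, the polynomial determines $\xi$. If $\xi\ne0$, it also determines $u$.

It follows that, for $u\ne u'$, the eight rows of $\Lambda_c(u)$ and $\Lambda_c(u')$ are linearly independent. The vectors $\hat u$ and $\hat u'$ are linearly independent as well. Hence $L_u$ and $L_{u'}$ are independent and uniform.

The functions $\phi_u=\mathbb E[f\mid L_u]-\mathbb Ef$ are therefore the projections of $f$ onto pairwise orthogonal subspaces. Bessel's inequality gives $\sum_u\mathbb E\phi_u^2\le\mathbb Ef^2\le\rho^2$. Each value of $z$ has probability $q^{-4}$, so Cauchy–Schwarz gives $e_f(u)^2\le q^4\,\mathbb E\phi_u^2$. There are $q^8$ keys, so the average of $e_f(u)^2$ is at most $\rho^2q^{-4}$. Another application of Cauchy–Schwarz completes the proof. □

**Theorem 1** *The system in Table 1 has the following properties.*

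*(a) Suppose the player has a strategy that wins against every sequence of challenges. Then some policy tree has value at least $1-1/n$ under every assignment of models from $\tilde M(\rho,p)$ to its nodes.*

*(b) Under every plan for $\tilde M(\rho,1)$, each challenge takes any given value with probability at most $\rho/Q$, conditionally on the past.*

*(c) Under every $m$-plan for $\tilde M(\rho,1)$, the probability that the system accepts with a losing transcript is at most $1/n$.*

*Proof.* For (a), the agent decodes each displayed bit by majority. Each reading is correct with conditional probability at least $1/2+1/n$. By the Azuma–Hoeffding inequality, a bit is decoded wrongly with probability at most $e^{-2n^2}$. At most $(192+n)\log_2n$ bits are displayed, so all are decoded correctly with probability at least $1-1/n$.

On this event the agent knows both keys and all challenges. It supplies the required keys, follows the winning strategy, and states the true wire values. By (3), every test succeeds, whatever the random draws are.

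For (b), the successors of a challenge step that carry a given symbol have total nominal probability $1/Q$. In any model they have total probability at most $\rho/Q$.

For (c), fix an $m$-plan. Number the models at each depth from 1 to $m$. Let $\mathcal B$ be the event that the system accepts an inconsistent stream. An accepted stream is locally valid, so it suffices to bound $\Pr(\mathcal B)$. We may assume that every Wrap action lies in $\Sigma$, since any other action causes certain rejection.

**The initial draws.** Replace the key-drawing transition and the Seal transition by their nominal versions, leaving the sensors unchanged. The probability of each trajectory in the original process is at most $\rho^2$ times its probability in the new one. We analyze the new process and restore this factor at the end. The keys are now independent and uniform. If Seal succeeds, then $r$ is uniform and independent of the past, and the first ciphertext is fresh.

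**Records.** We examine each checkpoint just before its observation is emitted. The *record* $Y$ at that moment consists of the two keys, $r$, the stream so far, and all earlier observations. Provided that no wrong key has been played, $Y$ determines the registers $z$, the buffer and the current node of the plan. We call the checkpoint *fresh* if, conditionally on $Y$, its matrix $C$ is a fresh ciphertext of $z$ under the absent key $u$.

**One round.** Fix a record $Y$ and suppose that round $j$ starts from a fresh checkpoint $s$. The following happens.

1. An observation $o_1$ is emitted under a model $i_1$ determined by $Y$. The action that entered $s$ was the stored key $v$.
2. The plan selects an action $a\in\Sigma$ and a model $i_2$, both determined by $(Y,o_1)$.
3. Wrap produces a matrix $P$ and a symbol $y$, which is a fixed dummy in an idle round. The successor $s'$ is determined by $(s,P,y)$.
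4. An observation $o_2$ is emitted, and the plan plays a key $u^*$ determined by $(Y,o_1,o_2)$.

Write $\omega=(o_1,y,o_2)$. Given $C$, the probability of $(\omega,P)$ is $q^{-8d}f_\omega(C,P)$, where

$$f_\omega(C,P)=O^{i_1}(s,v,o_1)\cdot q^{8d}\,T^{i_2}(s,a,s')\cdot O^{i_2}(s',a,o_2).$$

This formula defines $f_\omega$ for all matrices $C$ and $P$. Its values lie in $[0,\rho]$, because $T^0(s,a,s')\le q^{-8d}$.

For fixed $j$ and $v$, both $f_\omega$ and $c$ are determined by the tuple

$$\tau=(\text{buffer},\,i_1,\,a,\,i_2,\,o_1,\,y,\,o_2).$$

The absent key can influence which tuples arise, but not the function attached to a tuple. There are at most $2n^9$ tuples. Let $E_j(u,v)$ be the sum of $e_f(u)$ over the functions attached to all of them. The keys are independent and uniform, so Lemma 1 gives

$$\mathbb E\,E_j(u,v)\le2n^9\rho\,q^{-2}. \tag{4}$$

**Wrong keys.** Given $Y$, there are at most $m^2$ candidates for $u^*$, one for each pair $(o_1,o_2)$. The row $D$ is uniform subject to $D\hat u=0$. Hence $D\hat u^*$ is uniform in $F$ for each fixed candidate $u^*\ne u$. By a union bound, a wrong key passes the test with probability at most $m^2/q$. At this cost, we may assume that round $j$ rejects every wrong key.

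The outcome of the round is then a function of $(Y,\omega,B)$, where $B=\Lambda_c(u)P$. It is rejection if $u^*\ne u$. Otherwise it is the extended record together with the ciphertext (3). Here we use that Unwrap is deterministic in every model. The joint probability of $(\omega,B)$ is

$$q^{-32}\;\mathbb E[f_\omega\mid L_u=(z,B)], \tag{5}$$

with the expectation taken as in Lemma 1.

**Ideal rounds.** An *ideal round* computes its outcome by the same function, but draws $(\omega,B)$ with probability

$$q^{-32}\;\mathbb Ef_\omega. \tag{6}$$

This is a distribution, because $\mathbb Ef_\omega$ is the probability of $\omega$ when the checkpoint holds a completely uniform matrix. The $\ell_1$ distance between (5) and (6) is at most $E_j(u,v)$.

An ideal round has two useful properties. First, $B$ is uniform and independent of $(Y,\omega)$. By (3), the next checkpoint, if there is one, is fresh. Second, neither the law of $\omega$ nor the decision to reject depends on the entry $r$ of the record.

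**Replacing the rounds.** Let $b_j$ be the probability of $\mathcal B$ when the first $j$ rounds are ideal and the process then continues normally. The experiments defining $b_{j-1}$ and $b_j$ differ only in round $j$. If this round is reached, it starts from a fresh checkpoint. The preceding bounds and (4) give

$$b_{j-1}\le b_j+m^2/q+2n^9\rho\,q^{-2}.$$

It remains to bound $b_J$. At Close, only one observation of the last fresh checkpoint has been received. A wrong key therefore passes with probability at most $m/q$.

With the correct key, acceptance requires $h_1=h_2$. When all rounds are ideal, $r$ is uniform and independent of the stream and of earlier rejection. For an inconsistent stream, $h_1-h_2$ is a nonzero polynomial in $r$ of degree at most $J$. It vanishes with probability at most $J/q$. Hence $b_J\le(m+J)/q$.

Summing over the rounds and restoring the factor $\rho^2$, we obtain

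$$\Pr(\mathcal B)\le\rho^2\left(\frac{Jm^2+m+J}{q}+\frac{2Jn^9\rho}{q^2}\right)\le3n^{-2}+2n^{-6}\le\frac1n .\qquad\square$$

## Computational Complexity

We apply Theorem 1 to the interactive proof for quantified Boolean formulas (Shamir 1992), in the form given by Shen (1992). We use the following properties of that protocol.

For a formula $\psi$ there are numbers $N$ and $\Delta$, polynomial in $|\psi|$, such that for every prime $Q>\Delta$ one can construct a game with $N$ positions over $\mathbb Z_Q$. The construction takes time polynomial in $|\psi|$ and $Q$.

- If $\psi$ is true, the player can win against every sequence of challenges.
- If $\psi$ is false, the transcript preceding each challenge determines at most $\Delta$ *lucky* values, and every winning transcript contains a lucky challenge.

The lucky values are the points where an incorrect polynomial sent by the player agrees with the correct one.

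**Theorem 2** *Fix a rational $p\in[0,1/2)$. Given a quantified Boolean formula $\psi$ and positive integers $m\ge2$, $\rho$ and $1/\eta$ in unary, one can construct in polynomial time a system with the following properties, for every observation set with $2\le|\Omega|\le m$.*

*(a) If $\psi$ is true, one policy has value at least $1-\eta$ in every model of $\tilde M(\rho,p)$.*

*(b) If $\psi$ is false, then $V^{(m)}(\tilde M(\rho,1))\le\eta$. In particular, $V_M^*\le\eta$ for every model $M\in\tilde M(\rho,1)$, whatever its sensor.*

*For some absolute constant $\delta>0$, distinguishing these two cases is PSPACE-hard even when $m=\rho=\lfloor|S|^\delta\rfloor$ and $\eta=|S|^{-\delta}$.*

*Proof.* Choose a prime $Q$ between $2N\Delta\rho/\eta$ and $4N\Delta\rho/\eta$. Build the system for the game of $\psi$, taking the least admissible $n\ge2/\eta$. Part (a) follows from Theorem 1(a).

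Suppose that $\psi$ is false. By Theorem 1(b), some challenge is lucky with probability at most $N\Delta\rho/Q\le\eta/2$. This bounds the probability of a winning transcript. By Theorem 1(c), a losing transcript is accepted with probability at most $\eta/2$. Part (b) follows.

Finally, take $m=\rho=1/\eta=|\psi|$. For some absolute $\delta>0$ and all sufficiently long formulas, $2\le|S|^\delta\le|\psi|$. Properties (a) and (b) are preserved when $m$ and $\rho$ are decreased and $\eta$ is increased. □

Suppose that $\eta<1/6$. Any number within $1/3$ of the interval

$$\Bigl[\;\inf_{M\in\tilde M(\rho,p)}V_M^*,\;\;V^{(m)}(\tilde M(\rho,1))\;\Bigr]$$

exceeds $1/2$ exactly when $\psi$ is true. Producing such a number is therefore PSPACE-hard. It can be done in polynomial space by solving any one rational model. Thus the freedom to choose a model, or to mix $m$ models per backup, does not lower the complexity class of the problem.

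Random perturbation does not help either. Draw a model from $\tilde M(\rho,p)$ by any polynomial-time randomized procedure. A polynomial-time algorithm that estimated its optimal value within $1/3$, with probability at least $2/3$, would put PSPACE in BPP.

## The Size of the Vector Sets

Ni and Liu used imprecision mainly to keep the sets $\Gamma_t$ small. The next theorem limits this use without any complexity assumption.

**Theorem 3** *Fix $p\in[0,1/2)$. For every sufficiently large $\ell$ there is a system of size $\ell^{O(1)}$ with the following properties, for every observation set with $2\le|\Omega|\le\ell$.*

*(a) Every model in $\tilde M(\ell,p)$ has optimal value at least $3/4$.*

*(b) Every run for $\tilde M(\ell,1)$ that uses at most $\ell$ models per iteration and has estimate at least $1/2$ satisfies*

$$\max_t|\Gamma_t|\ge\frac{2^\ell}{4|S|}=2^{|S|^{\Omega(1)}}.$$

*In particular, the bound holds for exact value iteration on every model in $\tilde M(\ell,p)$.*

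*Proof.* Take $m=\rho=\ell$ and $Q=2\ell$. The game has $\ell$ challenges followed by $\ell$ moves. The player wins if the moves repeat the challenges. The circuit needs at most $2\ell$ gates, so we may take $n=O(\ell)$. Part (a) follows from Theorem 1(a).

For (b), fix for each vector of the run the backup that produced it. Starting from the best vector at $s_0$, these backups define an $m$-plan of value at least $1/2$. After $t$ steps, its future behavior is determined by a vector in $\Gamma_{H-t}$. By Theorem 1(c), it produces a winning transcript with probability at least $1/4$.

Let $t$ be the time just before the first move. Let $Z$ consist of the state and the current vector at that time. Then $Z$ takes at most $|S|\,|\Gamma_{H-t}|$ values, and the moves are conditionally independent of the challenges given $Z$. By Theorem 1(b), each string of challenges has probability at most $(\rho/Q)^\ell=2^{-\ell}$. Hence

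$$\frac14\le\sum_{\zeta}\sum_{x\in\Sigma^\ell}\Pr(\text{challenges}=x,\;Z=\zeta)\,\Pr(\text{moves}=x\mid Z=\zeta)\le2^{-\ell}\,|S|\,|\Gamma_{H-t}| .\qquad\square$$

## Limits of the Hardness Results

Three hypotheses of Theorem 2 exclude easy models. In the observations below, the total reward lies in $[0,1]$.

**Sensor error.** If $p\ge1/2$, then $\tilde M(\rho,p)$ contains a model whose sensor outputs a fair coin. An optimal policy for that model is a sequence of actions, whose value can be computed in polynomial time. Distinguishing the two cases of Theorem 2 is then in NP. The threshold $1/2$ is therefore sharp unless NP = PSPACE.

**Number of observations.** If $p>0$ and $|\Omega|\ge|S|+2$, some model announces the state with probability $p$ at each step. With probability at least $9/10$, it never goes $k=\lceil p^{-1}\ln(10H)\rceil$ steps without an announcement. Dynamic programming over the last known state and the subsequent history then estimates its value within $1/10$. This takes $(|A||\Omega|)^{O(k)}$ times a polynomial, and is a simple instance of the tractability of observable POMDPs (Golowich, Moitra, and Rohatgi 2022).

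**Zero transitions.** Suppose some model moves to an absorbing state of zero reward with probability $\varepsilon$ at every step. Truncating the horizon at $O(1/\varepsilon)$ then estimates its value. Our intervals exclude this by keeping zero transitions at zero.

## Conclusions and Future Work

We have shown that the hardness of finite-horizon POMDP planning does not depend on precise probabilities. With at most $|S|^\delta$ observations, it persists when every transition probability may vanish or grow by a factor $|S|^\delta$, and when the sensor may err with any fixed probability below $1/2$. A planner that works with at most $|S|^\delta$ models per backup cannot escape it. Any general speed-up from choosing a convenient model must therefore use more than the width of these intervals.

Three questions remain. First, our exponent $\delta$ is very small, so the results are asymptotic and do not conflict with the speed-ups observed on small benchmarks. It would be useful to find the best exponent. Second, our agent returns a whole key in one action, and we do not know whether Theorem 2 holds with a fixed number of actions. Third, the proof fails once a backup may use a separate model for every key, since the selected sensor can then decrypt the state. Our lower bounds therefore do not apply to the modified value iteration with an unrestricted number of models.

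## References

Bovy, E. M.; Suilen, M.; Junges, S.; and Jansen, N. 2024. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. In *IJCAI*. arXiv:2405.04941.

Brakerski, Z., and Vaikuntanathan, V. 2011. Efficient fully homomorphic encryption from (standard) LWE. In *FOCS*.

Chor, B., and Goldreich, O. 1988. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17(2).

Condon, A. 1991. Space-bounded probabilistic game automata. *Journal of the ACM* 38(2).

Dobson, O.; Jog, V.; and Shiu, C. H. M. 2026. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

Dodis, Y.; Ong, S. J.; Prabhakaran, M.; and Sahai, A. 2004. On the (im)possibility of cryptography with imperfect randomness. In *FOCS*.

Dziembowski, S., and Faust, S. 2012. Leakage-resilient circuits without computational assumptions. In *TCC*.

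Fijalkow, N.; Gimbert, H.; Horn, F.; and Oualhadj, Y. 2014. Two recursively inseparable problems for probabilistic automata. In *MFCS*. arXiv:1709.03122.

Gentry, C. 2009. Fully homomorphic encryption using ideal lattices. In *STOC*.

Goldwasser, S., and Rothblum, G. N. 2012. How to compute in the presence of leakage. In *FOCS*.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Itoh, H., and Nakamura, K. 2007. Partially observable Markov decision processes with imprecise parameters. *Artificial Intelligence* 171(8–9).

Juma, A., and Vahlis, Y. 2010. Protecting cryptographic keys against continual leakage. In *CRYPTO*.

Kraske, B.; Ho, Q. H.; Rossi, F.; Lahijanian, M.; and Sunberg, Z. 2026. Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.

Latha, D.; Reji, D.; Žikelić, Đ.; and Krishna, S. 2026. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568.

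Lipton, R. J. 1990. Efficient checking of computations. In *STACS*.

Lusena, C.; Goldsmith, J.; and Mundhenk, M. 2001. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14.

Ni, Y., and Liu, Z.-Q. 2008. Bounded-parameter partially observable Markov decision processes. In *ICAPS*.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39(4).

Shen, A. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39(4).
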